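# Balancing Multi-modal Sensor Learning Is NP-Hard with Narrow Linear Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced multi-modal sensor learning seeks encoders that serve a fused predictor while staying nearly optimal for each sensor alone. The MIMO method of Fernando et al. penalizes the worst uni-modal optimality gap and provably reaches a stationary point. We ask whether this guarantee can be made global. We study two-layer linear late-fusion networks with squared loss, $r$ outputs and encoder width $h\ge r$, so that each loss alone is a least-squares problem. Width $2r$ makes balancing easy, and we show that this threshold is exact in the worst case. For every fixed $r\ge2$ and an unbounded number of modalities, it is NP-hard to find a network of width $2r-1$ with small fused loss and small gaps, even when an essentially perfect one of width $r+1$ exists. Two modalities already give hardness when $r$ grows and $h\le 2r-r^\gamma$ for a fixed $\gamma>0$. In that range, for any fixed penalty weight and unless P = NP, the normalized MIMO objective cannot be approximated within a factor $2^r$ in polynomial time, nor minimized to accuracy $\epsilon$ in time polynomial in the input length and $1/\epsilon$.

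## I. Introduction

A controller that relies on several sensors needs two things from their learned encoders. The features should predict well when fused. They should also remain informative one sensor at a time, since other channels may fail.

In a late-fusion model, each of $K$ sensors has its own encoder, and a common head produces the fused loss $f_{mm}$. Fernando et al. [1] attach an extra head to each encoder, which gives uni-modal losses $f_k$ with minima $f_k^*$. They then consider

$$\min\ f_{mm}\quad\text{s.t.}\quad g:=\max_{k\in[K]}\,(f_k-f_k^*)\le\epsilon. \tag{1}$$

The case $\epsilon=0$ is a lexicographic multi-objective optimization (MOO) problem. Their algorithm, MIMO, runs gradient descent on a smoothed version of $f_{mm}+\lambda g$.

### A. Global optimality issue in balanced learning

Joint training can leave some modalities poorly learned [2], [3], even in linear networks [4]. Formulation (1) rules this out, provided that it can be solved. Building on [5], Theorem 1 of [1] converts approximate solutions of the penalized problem into approximate solutions of (1). Theorem 2 of [1], however, delivers only stationary points, as does more general work on nonconvex simple bilevel problems [6]. For a two-layer linear example, [1] argues informally that stationarity also yields fused optimality.

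The closest negative result is due to Zheng, Wang and Yu [7]. They exhibit width-one encoders whose uni-modal optima discard information needed for fusion. In their example the two goals conflict. This leaves open whether an efficient algorithm can meet both goals when they do *not* conflict.

Hardness is known for other linear problems with a rank bottleneck, including decentralized estimation with compressed messages [8], weighted low-rank approximation [9] and matrix completion [10]. There the fitting problem is itself hard. Here $h\ge r$, so ordinary fused training reduces to least squares, and any hardness must come from the balance requirement. We know of no earlier computational lower bound for (1) in this model.

### B. Our contributions

We locate the width at which global balancing becomes tractable in the two-layer linear model. A standard argument shows that at width $2r$ every second-order stationary point of the smoothed MIMO objective is globally optimal (Proposition 1). Our contributions concern smaller widths.

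First, we prove inapproximability with two modalities, the main setting of [1], when $r$ grows and $r\le h\le2r-r^\gamma$ (Theorem 1). Second, for fixed $r\ge 2$ and unbounded $K$, we show that enlarging the network from width $r+1$ to width $2r-1$ does not remove the hardness (Theorem 2). Third, we deduce that in these settings the stationarity guarantee of [1] cannot be upgraded to a global one at any polynomial rate, unless P = NP (Corollary 1).

## II. Preliminaries

In this section, we fix the model and the objective.

### A. Linear multi-modal sensor learning (MSL)

A dataset consists of rational feature matrices $X_k\in\mathbb Q^{N\times d_k}$ and targets $Y\in\mathbb Q^{N\times r}$. A network of width $h$ has encoders $\theta_k\in\mathbb R^{d_k\times h}$, fusion heads $\vartheta_{mm,k}\in\mathbb R^{h\times r}$ and uni-modal heads $\vartheta_k\in\mathbb R^{h\times r}$. Put $W_k=\theta_k\vartheta_{mm,k}$ and $U_k=\theta_k\vartheta_k$. With $\|\cdot\|$ denoting the Frobenius norm, the losses are

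$$f_{mm}=\Big\|Y-\sum_kX_kW_k\Big\|^2,\qquad f_k=\|Y-X_kU_k\|^2 .$$

This is the illustrative model of [1], with vector outputs and without the factor $1/N$.

We always assume $h\ge r$. If $V_k^*$ is a least-squares solution for modality $k$, its gap is therefore

$$g_k:=f_k-f_k^*=\|X_k(U_k-V_k^*)\|^2. \tag{2}$$

A pair $(W_k,U_k)$ is realizable at width $h$ exactly when its $2r$ columns lie in a subspace of dimension at most $h$. We write $E_k$ for the column space of $\theta_k$.

**Illustration with two sensors.** Let $Y=e_1+e_3$, $X_1=[e_1,\ e_2]$ and $X_2=[e_1,\ e_2+\tau e_3]$, where $\tau$ is small. Alone, each sensor essentially uses only its first feature. The fused predictor recovers $e_3$ by subtracting the second features with weights $\pm1/\tau$. This cancellation forces an encoder to keep a direction that its uni-modal head does not need. Both of our reductions use it.

### B. The MIMO objective

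For a penalty weight $\lambda>0$ and a smoothing parameter $0<\mu<\infty$, define

$$F=f_{mm}+\lambda\Phi_\mu,\qquad \Phi_\mu=\mu\log\Big(\frac1K\sum_k e^{g_k/\mu}\Big).$$

This is the smoothed objective of [1] minus the constant $\lambda\mu\log K$. We also allow $\Phi_0=g$, the unsmoothed penalty, and $\Phi_\infty=\frac1K\sum_kg_k$, which is equal weighting. By Jensen's inequality and $g_k\ge0$,

$$g/K\le\Phi_\mu\le g\qquad\text{for all }\mu\in[0,\infty]. \tag{3}$$

An *$\epsilon$-global solution* is a network with $F\le\inf F+\epsilon$.

## III. Limits of Balanced MSL via MOO

In this section, we first treat wide encoders and then state the two lower bounds.

### A. Wide encoders

An encoder of width $2r$ can store a fused and a uni-modal least-squares solution side by side. The optimization landscape is then benign as well.

**Proposition 1 (Width $2r$ suffices).** *Let $h\ge2r$, $\lambda>0$ and $0<\mu<\infty$. A network with minimal fused loss and $g=0$ can be computed by $K+1$ least-squares solves. Every point with $\nabla F=0$ and $\nabla^2F\succeq0$ is such a network.*

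The proof in Appendix B is the usual one for factorized convex problems [11], and we claim no novelty for it. It gives a rigorous form of the informal argument in [1], whose example has $r=1$ and $h=100$.

### B. Narrow encoders

**Definition 1.** A network is *acceptable* if $f_{mm}\le1/100$ and $g\le1/100$.

**Theorem 1 (Two modalities).** *Fix $\gamma\in(0,1]$ and a polynomial-time computable rule $h=h(r)$ with $r\le h\le2r-r^\gamma$ for all large $r$. Let $\delta$ be either a constant in $(0,1/100)$ or $4^{-r}$. Given a dataset with $K=2$ and $r$ outputs, it is NP-hard to distinguish the following cases.*

- *Yes: some network of width $h$ has $f_{mm}\le\delta$ and $g\le\delta$.*
- *No: no network of width $h$ is acceptable.*

*The instances satisfy $I\preceq X_k^\top X_k\preceq2I$, $\min f_{mm}=0$ and $\|Y\|\le(r/\delta)^{O(1)}$.*

The proof is deferred to Appendix C. The theorem covers $h=\lceil\beta r\rceil$ for every fixed $\beta\in[1,2)$. Two is the smallest possible number of modalities, since for $K=1$ the fused and uni-modal problems coincide.

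**How can two modalities encode a hard problem?** Cancellation ties both encoders to one unknown subspace, which we view as the graph of a matrix. The fused loss and the two gaps each impose one test on this graph. The first two tests make the matrix nearly upper and lower block triangular, hence nearly block diagonal. The third forces the blocks to encode a satisfying assignment. Expressing matrix identities through the relative position of subspaces is a classical idea [12]. The additional work is to realize three arbitrary tests with only two sensors.

Theorem 1 leaves open whether some extra width, short of $2r$, would make the search easy. With many modalities, it does not.

**Theorem 2 (The threshold $2r$ is exact).** *Fix $r\ge2$. Given a dataset with $r$ outputs and any number $K$ of modalities, it is NP-hard to distinguish the following cases.*

- *Yes: some network of width $r+1$ has $g=0$ and $f_{mm}\le2^{-K}$.*
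- *No: no network of width $2r-1$ is acceptable.*

*The instances satisfy $d_k\le2r$ and $\|Y\|^2\le r(K+1)$.*

A proof is given in Appendix D. Since $g=0$ in the Yes case, the theorem applies to the lexicographic problem itself. It also shows that width $2r$ in Proposition 1 is optimal for polynomial-time algorithms unless P = NP, even under the promise that width $r+1$ is enough.

**Why does extra width not help?** Each test modality carries an $r\times r$ matrix. A satisfying assignment gives all these matrices rank at most one. If there is no such assignment, we find one whose determinant is bounded away from zero. The unknowns are pseudo-moments in the sense of Sherali and Adams [13], and the argument is in the spirit of the principle that low-rank moment matrices come from actual points [14].

## IV. Consequences for MIMO

**Corollary 1 (No global guarantee).** *Assume P ≠ NP and fix $\mu\in[0,\infty]$.*

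*(a) For $K=2$, a width rule as in Theorem 1 and any fixed $\lambda>0$, no polynomial-time algorithm approximates $\inf F$ within a factor $2^r$.*

*(b) In the same setting, no algorithm finds an $\epsilon$-global solution in time polynomial in the input length and $1/\epsilon$. This holds even for data with $\|Y\|\le1$ and $I\preceq X_k^\top X_k\preceq2I$.*

*(c) For fixed $r<h<2r$ and unbounded $K$, no such algorithm exists for data with $\|Y\|\le1$, under any choice of $\lambda\ge1$. This includes the choice $\lambda=1/\epsilon$ suggested by Theorem 1 of [1].*

The proof is in Appendix E. The same statements hold for randomized algorithms unless NP ⊆ BPP.

**Role of the PL assumption.** The analysis in [1] assumes that each $f_k$ is smooth and satisfies the Polyak–Łojasiewicz (PL) inequality. These uni-modal assumptions do not remove the hardness. The Yes networks in Theorem 1 use the heads $\vartheta_k=(I_r;0)$, so that theorem remains true with the uni-modal heads frozen at this value. Each $f_k$ is then a convex quadratic that is $4$-smooth and satisfies $\|\nabla f_k\|^2\ge4(f_k-f_k^*)$. The fused loss is a quartic, so its gradient is Lipschitz only on bounded sets.

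**Scope.** These are worst-case results, and the hard instances have very strongly correlated modalities. They do not contradict the theorems or experiments of [1].

## V. Conclusions and Future Work

For linear late fusion with a fixed number $r\ge2$ of outputs, global balancing is easy from width $2r$ onward and NP-hard at every width strictly between $r$ and $2r$. With two modalities and growing $r$, hardness holds from width $r$ up to $2r-r^\gamma$. We have not settled the two-modality case when $2r-h$ is smaller than every power of $r$. Data with well-conditioned cross-correlations and nonlinear encoders also remain to be studied.

---

# Supplementary Material

## Appendix A. Notations

Semicolons stack blocks vertically, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|_{op}$ is the operator norm.

We reduce from positive 1-in-3 satisfiability, which is NP-complete [15]. The input is a matrix $C\in\{0,1\}^{m\times n}$ with three ones per row. It is *satisfiable* if $Cz=\mathbf 1$ for some $z\in\{0,1\}^n$.

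**Rounding fact.** Suppose that $\|Cy-\mathbf 1\|_\infty\le1/4$ and that every $y_i$ is at distance less than $1/4$ from $\{0,1\}$. Then $C$ is satisfiable, because rounding $y$ gives integer row sums at distance less than $1$ from $1$.

**Error notation.** Each reduction fixes an integer $\Lambda$ and then sets a scale, $\omega$ or $t$, to a sufficiently large constant power of $\Lambda$. We write $O^*(\sigma)$ for a quantity of norm at most $\Lambda^c\sigma$, where the constant $c$ does not depend on the scale being chosen. In Appendix D, the constants may depend on $r$.

## Appendix B. Proof of Proposition 1

For the first claim, place a fused and a uni-modal least-squares solution in separate columns of each encoder.

For the second, let $H_k=[\vartheta_{mm,k},\vartheta_k]$ and $M_k=\theta_kH_k=[W_k,U_k]$. Then $F=\Psi(M_1,\dots,M_K)$ for a smooth convex function $\Psi$. Its minimizers are exactly the points with minimal fused loss and $g=0$. It suffices to show that each $G_k=\nabla_{M_k}\Psi$ vanishes.

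Stationarity gives $G_kH_k^\top=0$. If $H_k$ has rank $2r$, then $G_k=0$. Otherwise, since $h\ge2r$, there is a unit vector $z$ with $z^\top H_k=0$. For arbitrary $u,v$ and real $\alpha$,

$$(\theta_k+s\alpha uz^\top)(H_k+szv^\top)=M_k+s\,\theta_kzv^\top+s^2\alpha\,uv^\top .$$

The second derivative of $F$ in $s$ at $0$ is $2\alpha\,u^\top G_kv$ plus a term independent of $\alpha$. It is nonnegative for all $\alpha$, so $u^\top G_kv=0$. Hence $G_k=0$. ∎

## Appendix C. Proof of Theorem 1

Given $C$, choose a large $r$, polynomial in $m+n$, with $r^\gamma\ge27n+30+m$. After adding one unused variable if necessary, $q=5n+1$ has the same parity as $h$. Put $p=(h-q)/2$. Then

$$h=2p+q,\qquad p\ge11n+1,\qquad p+q\le r .$$

Let $\Lambda=\lceil10h/\delta\rceil$.

### Step 1: Three tests on a subspace

**Lemma 1.** *One can compute in polynomial time rational matrices $L_k=(A_k;B_k)$, $k=0,1,2$, with $p$ columns and $\|L_k\|\le1$. Each $A_k$ has $q$ rows, $L_0$ is square and invertible, $\|L_0^{-1}\|\le\Lambda^{O(1)}$, and the following hold.*

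*(i) If $C$ is satisfiable, there are $Z\in\mathbb R^{p\times q}$ and matrices $\Gamma_k$ with $A_0Z=I$, $B_kZ=\Gamma_kA_kZ$ and $\|\Gamma_k\|\le1/\Lambda$.*

*(ii) If some $Z$ satisfies $A_0Z=I$ and*

$$\|B_kZv\|\le\|A_kZv\|+\|v\|\qquad\text{for all }v\in\mathbb R^q,\ k=0,1,2, \tag{4}$$

*then $C$ is satisfiable.*

*Proof.* Write $x\in\mathbb R^p$ as $(\xi;u;u')$, with $\xi=(\xi_1;\dots;\xi_6)$ and $u=(u_1;\dots;u_6)$. Here $\xi_6$ is a scalar, the other $\xi_i$ and all $u_i$ lie in $\mathbb R^n$, and $u'$ holds the remaining coordinates. With $D=\operatorname{diag}(1,\dots,n)$, define

$$a(x)=\begin{pmatrix}\xi_1-\xi_3-D\xi_4-\xi_5-\mathbf 1\xi_6\\ \xi_2-\xi_3-\xi_4-u_5\end{pmatrix},\qquad
b(x)=\begin{pmatrix}u_1-u_3-Du_4-u_5-u_6\\ u_2-u_3-u_4-u_5\\ Cu_6-\mathbf 1\xi_6\end{pmatrix}.$$

Set

$$\begin{aligned}
A_0x&=(\omega^{-i}\xi_i)_{i\le6}, & B_0x&=\Lambda^{-2}\big((\omega^{-i}u_i)_{i\le6};\,u'\big),\\
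A_1x&=(\omega^{i}\xi_i)_{i\le6}, & B_1x&=\Lambda^{-2}(\omega^{i}u_i)_{i\le6},\\
A_2x&=(a(x);0), & B_2x&=\Lambda^{-2}b(x).
\end{aligned}$$

To obtain $\|L_k\|\le1$, divide all the $L_k$ by a common power of $\Lambda$. This only rescales $Z$, so we ignore it below.

(i) Let $z$ be a solution and $P=\operatorname{diag}(z)$. Consider the subspace defined by $u_i=P\xi_i$ for $i\le5$, $u_6=z\xi_6$ and $u'=0$. Let $Z$ be its basis with $A_0Z=I$. For $k=0,1$, take $\Gamma_k=\Lambda^{-2}\operatorname{diag}(P,P,P,P,P,z)$, padded with zero rows for $k=0$.

We have $PD=DP$, $P^2=P$, $P\mathbf 1=z$ and $Cz=\mathbf 1$. So on this subspace the first two blocks of $b$ are $P$ times those of $a$, and the third is zero. This defines $\Gamma_2$. Each $\Gamma_k$ has norm at most $\Lambda^{-2}\sqrt{6n}\le1/\Lambda$.

(ii) On the column space of $Z$ we have $u=G\xi$ for a matrix $G$ with blocks $G_{ij}$. Every $x$ in this space satisfies $\|B_kx\|\le\|A_kx\|+\|A_0x\|$. Apply this for $k=0,1$ with $\xi$ supported on block $j$, and use $\|A_0x\|\le\|A_1x\|$. This gives

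$$\|G_{ij}\|_{op}\le2\Lambda^2\omega^{-|i-j|}.$$

Thus $P_i:=G_{ii}$ is $O^*(1)$, and the other blocks are $O^*(1/\omega)$. Write $\approx$ for equality up to $O^*(1/\omega)$.

Choose $(\xi_3;\dots;\xi_6)$ of norm one, and put

$$\xi_1=\xi_3+D\xi_4+\xi_5+\mathbf 1\xi_6,\qquad \xi_2=\xi_3+\xi_4+P_5\xi_5 .$$

The corresponding $x$ has $u_i\approx P_i\xi_i$, so $a(x)\approx0$. Also $\|A_0x\|\le\|\xi\|/\omega$. The test $k=2$ therefore gives $b(x)\approx0$. Taking only one of $\xi_3,\dots,\xi_6$ nonzero yields, respectively,

$$\begin{aligned}
&P_1\approx P_3,\quad P_2\approx P_3; &&P_1D\approx DP_4,\quad P_2\approx P_4;\\
&P_1\approx P_5,\quad P_2P_5\approx P_5; &&P_1\mathbf 1\approx P_6,\quad CP_6\approx\mathbf 1 .
\end{aligned}$$

Hence $P_1D\approx DP_1$, $P_1^2\approx P_1$ and $CP_1\mathbf 1\approx\mathbf 1$. The diagonal entries of $D$ are distinct integers, so $P_1\approx\operatorname{diag}(y)$ for some $y$. Then $y_i^2\approx y_i$ and $Cy\approx\mathbf 1$. When $\omega$ is a large enough constant power of $\Lambda$, the rounding fact applies. ∎

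### Step 2: The dataset

Fix $\omega$ as in Lemma 1. Let $J_k=(I_q;0)$ have as many rows as $L_k$. Define

$$X_1=\begin{pmatrix}I_p&0&0\\0&I_p&0\\0&0&I\\0&0&0\\0&0&0\\0&0&0\end{pmatrix},\quad
X_2=\begin{pmatrix}I_p&0&0\\0&I_p&0\\0&0&0\\0&0&I\\t^{-2}L_0&0&0\\0&t^{-3}I_p&0\end{pmatrix},\quad
Y=\begin{pmatrix}0&tI_p\\0&0\\J_1&-tL_1\\J_2&-tL_2\\J_0&0\\0&I_p\end{pmatrix}.$$

Append $r-p-q$ zero columns to $Y$. The data have polynomial bit length, and $\|Y\|\le\Lambda^{O(1)}$. The matrix $[X_1,X_2]$ is square and invertible, so $\min f_{mm}=0$.

Let $R$ consist of the last two block rows of $X_2$. Then $\|R\|_{op}\le t^{-2}$, $X_1^\top X_1=I$ and $X_2^\top X_2=I+R^\top R\preceq2I$. Put

$$V_k=\begin{pmatrix}0&tI_p\\0&0\\J_k&-tL_k\end{pmatrix}.$$

On the first $p+q$ outputs we have $V_1^*=V_1$. If $Y'$ denotes the last two block rows of $Y$, the normal equations give

$$V_2^*-V_2=(I+R^\top R)^{-1}R^\top(Y'-RV_2)=O^*(t^{-2}). \tag{5}$$

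On the appended outputs, $V_k^*$ is zero.

### Step 3: A solution gives a good network

Take $Z$ and $\Gamma_k$ from Lemma 1(i), and put $\tilde J_k=(I_q;\Gamma_k)$, so that $L_kZ=\tilde J_kA_kZ$. Let $\tilde V_k$ be $V_k$ with $J_k$ replaced by $\tilde J_k$. Define

$$Q_1=(tI_p;\,-t^3I_p;\,-tL_1),\qquad Q_2=(0;\,t^3I_p;\,-tL_2),\qquad \theta_k=[\tilde V_k,\ t^{-4}Q_k].$$

Each encoder has $2p+q=h$ columns. Take $\vartheta_k=(I_r;0)$. By (5),

$$\|U_k-V_k^*\|\le1/\Lambda+O^*(1/t)\le2/\Lambda .$$

So (2) gives $g\le8/\Lambda^2\le\delta$.

Next, $\tilde V_k\,(A_kZ;\,t^{-1}Z)=(Z;0;0)$. Thus $E_k$ contains all columns of

$$W_k=\big[\,((-1)^kt^2Z;\ 0;\ \tilde J_k),\ \ Q_k\,\big].$$

Use these fused weights, with zeros for the appended outputs. The only nonzero residuals are $\tilde J_k-J_k$ for $k=1,2,0$, in block rows three, four and five. Hence $f_{mm}=\sum_{k=0}^2\|\Gamma_k\|^2\le3/\Lambda^2\le\delta$.

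### Step 4: An acceptable network gives a solution

Take an acceptable network and discard the appended outputs. This increases neither the fused loss nor the gaps. Write $W_k=(x_k;s_k;w_k)$ according to the three feature blocks, and put

$$T=(t^{-2}A_0x_2;\ t^{-3}s_2).$$

The matching rows of $Y$ form $I_{q+p}$. So $\|T-I\|\le1/10$ and $\|T^{-1}\|_{op}\le10/9$. The columns of $W_kT^{-1}=(\bar x_k;\bar s_k;\bar w_k)$ still lie in $E_k$. By the definition of $T$ and the bound on the fused loss,

$$t^{-2}A_0\bar x_2=[I_q,0],\qquad t^{-3}\bar s_2=[0,I_p],\qquad\|t^{-2}B_0\bar x_2\|\le1/9 .$$

In particular, $\bar x_2=O^*(t^2)$. The first four block rows of the fused loss show that $\bar x_1+\bar x_2$, $\bar s_1+\bar s_2$, $\bar w_1$ and $\bar w_2$ are all $O^*(t)$.

Let $Z$ be the first $q$ columns of $t^{-2}\bar x_2$. Then $A_0Z=I$, $Z=O^*(1)$, and (4) holds for $k=0$.

Now fix $k\in\{1,2\}$. By (2) and (5), $\|U_k-V_k\|\le1/8$. Therefore $E_k$ contains the columns of the following four matrices.

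| Matrix | Value |
|---|---|
| last $p$ columns of $t^{-1}U_k$ | $(I_p;0;-L_k)+O^*(1/t)$ |
| last $p$ columns of $(-1)^kt^{-3}W_kT^{-1}$ | $(0;I_p;0)+O^*(1/t)$ |
| first $q$ columns of $U_k$ | $(0;0;J_k)+\Delta$, with $\lVert\Delta\rVert\le1/8$ |
| first $q$ columns of $(-1)^kt^{-2}W_kT^{-1}$ | $(Z;0;0)+O^*(1/t)$ |

Apply the invertible map $(x;s;w)\mapsto(x;s;w+L_kx)$, whose operator norm is at most $2$. The first three matrices become the column blocks of

$$M=\operatorname{diag}(I_p,I_p,J_k)+[\,O^*(1/t),\ O^*(1/t),\ \Delta'\,],\qquad\|\Delta'\|\le1/4 .$$

The first term has orthonormal columns, so the least singular value of $M$ is at least $1/2$. Since $M$ has $h$ columns and $\dim E_k\le h$, these columns span the image of $E_k$.

For any $v\in\mathbb R^q$, the fourth matrix therefore gives

$$(Zv;\,0;\,L_kZv)+O^*(\|v\|/t)=M(c_1;c_2;c_3),$$

where each $c_i$ is $O^*(\|v\|)$. Reading off the last block, we obtain

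$$\|A_kZv\|\ge\tfrac34\|c_3\|-O^*(\|v\|/t),\qquad\|B_kZv\|\le\tfrac14\|c_3\|+O^*(\|v\|/t).$$

When $t$ is a large enough constant power of $\Lambda$, these inequalities imply (4). By Lemma 1(ii), $C$ is satisfiable. ∎

## Appendix D. Proof of Theorem 2

Let $\mathcal P$ be the space of multilinear polynomials in $z_1,\dots,z_n$ of degree at most $d=2r-2$. Products are reduced using $z_i^2=z_i$. Call a linear functional $\ell$ on $\mathcal P$ *admissible* if

$$\ell\big(\phi\cdot((Cz)_c-1)\big)=0$$

for every row $c$ of $C$ and every $\phi$ of degree at most $d-1$. A vector-valued functional is admissible if each of its components is.

A *subcube* is obtained by fixing some of the variables. We identify it with its indicator polynomial, whose degree is the number of fixed variables.

### Step 1: Finding a large determinant

**Lemma 2.** *Suppose that $C$ is unsatisfiable. Let $\ell_1,\dots,\ell_r:\mathcal P\to\mathbb R^{1\times r}$ be admissible, with $\ell_j(1)=e_j^\top$. Then there are pairwise disjoint subcubes $Q_1,\dots,Q_r$ of degree at most $d$ such that*

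$$\mathcal D(Q_1,\dots,Q_r):=\det\big(\ell_1(Q_1);\dots;\ell_r(Q_r)\big)$$

*has absolute value at least $64^{-\binom r2}$.*

*Proof.* First let $\ell$ be a scalar admissible functional. Let $Q$ be a subcube of degree at most $d-1$ with $\ell(Q)\ne0$. The numbers $y_i=\ell(Qz_i)/\ell(Q)$ satisfy $Cy=\mathbf 1$. By the rounding fact, some $i$ has $|y_i|\ge1/4$ and $|1-y_i|\ge1/4$. Splitting $Q$ on $z_i$ thus leaves at least a quarter of $|\ell(Q)|$ in each half.

If $Q$ has degree at most $d-2$, we can split one of the halves again. This gives a partition of the whole cube into subcubes $R_1,R_2,R_3$ of degree at most two, with

$$|\ell(QR_a)|\ge|\ell(Q)|/16\qquad(a=1,2,3). \tag{6}$$

Start with $Q_1=\dots=Q_r=1$, where $\mathcal D=1$. We process each pair $j<l$ once. Each step will raise the degrees of $Q_j$ and $Q_l$ by at most two. Every index occurs in $r-1$ pairs, so both degrees are at most $d-2$ before the step.

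Let $\rho>0$ be the current value of $|\mathcal D|$. With the other arguments fixed, $\mathcal D$ is an admissible functional of its $j$th argument. Choose $R_1,R_2,R_3$ as in (6) for this functional and $Q=Q_j$. Form the $3\times3$ matrix

$$H_{ab}=\mathcal D(\dots,Q_jR_a,\dots,Q_lR_b,\dots).$$

By (6), each row sum of $H$ has absolute value at least $\rho/16$.

The other $r-2$ rows of the determinant are fixed and independent. As a bilinear form in rows $j$ and $l$, the determinant factors through the two-dimensional quotient by their span. Hence $H$ has rank at most two.

A singular matrix cannot be strictly diagonally dominant, so some row $a$ has $|H_{aa}|\le\sum_{b\ne a}|H_{ab}|$. Then $\rho/16\le2\sum_{b\ne a}|H_{ab}|$, and some $b\ne a$ has $|H_{ab}|\ge\rho/64$.

Replace $Q_j$ by $Q_jR_a$ and $Q_l$ by $Q_lR_b$. These subcubes are disjoint, and they remain so in later steps. After $\binom r2$ steps, the claim follows. ∎

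### Step 2: The dataset

Represent a functional by its values on the monomials. Let $\mathcal L\subset\mathbb R^p$ be the space of tuples $x=(\ell_1,\dots,\ell_r)$ of scalar admissible functionals. For fixed $r$, a rational basis of $\mathcal L$ can be computed in polynomial time.

There are two kinds of modality.

- Each basis vector of $\mathcal L$ gives a *carrier* with one feature. For each output, the fused weights of the carriers together specify an arbitrary $x\in\mathcal L$.
- Each tuple $k=(Q_1,\dots,Q_r)$ of pairwise disjoint subcubes of degree at most $d$ gives a *probe* with $2r$ features. Put $B_kx=(\ell_1(Q_1);\dots;\ell_r(Q_r))$.

The total number $K$ of modalities is polynomial in $n$. Let $\Lambda=2^Kp$. The rows of the dataset are as follows, and all unlisted entries are zero.

| Rows | Carriers' joint contribution | Probe features | Target |
|---|---|---|---|
| $r$ rows | $t^{-1}(\ell_1(1);\dots;\ell_r(1))$ | none | $I_r$ |
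| $p$ rows | $(\Lambda t)^{-1}x$ | none | $0$ |
| $2r$ rows for each probe $k$ | $(0;-B_kx)$ | $I_{2r}$, for probe $k$ only | $(I_r;0)$ |

The data have polynomial bit length, and $\|Y\|^2\le r(K+1)$. By (2), the gap of probe $k$ is $\|U_k-(I_r;0)\|^2$.

A matrix $Z$ with $r$ columns in $\mathcal L$ is the same as a tuple of admissible functionals $\ell_j:\mathcal P\to\mathbb R^{1\times r}$. In this notation, $\det(B_kZ)=\mathcal D(Q_1,\dots,Q_r)$.

### Step 3: A solution gives a network of width $r+1$

Given a solution $z$, define $Z$ by $\ell_j(\phi)=\phi(z)e_j^\top$. At most one of any pairwise disjoint subcubes contains $z$. So every $B_kZ$ has rank at most one.

Give the carriers the fused weights $tZ$. Give probe $k$ the weights $W_k=(I_r;\,tB_kZ)$ and $U_k=(I_r;0)$. These columns span at most $r+1$ dimensions, and the probe's gap is zero. A carrier has only one feature, so its encoder can keep that feature, and its optimal head also gives gap zero.

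Only the second group of rows has a residual. Hence $f_{mm}=\Lambda^{-2}\|Z\|^2\le p/\Lambda^2\le2^{-K}$.

### Step 4: An acceptable network of width $2r-1$ gives a solution

Let $\hat Z$ be the matrix of the carriers' fused weights, with columns in $\mathcal L$. Let $T$ be the prediction on the first $r$ rows. Then $\|T-I\|\le1/10$. Put $Z=t^{-1}\hat ZT^{-1}$. Its functionals satisfy $\ell_j(1)=e_j^\top$, and the second group of rows gives $\|Z\|\le\Lambda/9$.

For each probe, $\|W_k-(I_r;B_k\hat Z)\|\le1/10$ and $\|U_k-(I_r;0)\|\le1/10$. Therefore

$$[\,U_k,\ t^{-1}W_kT^{-1}\,]=\begin{pmatrix}I_r+\Delta_1&0\\ \Delta_2&B_kZ\end{pmatrix}+O^*(1/t),\qquad\|\Delta_1\|,\|\Delta_2\|\le1/10 .$$

This $2r\times2r$ matrix is singular, because its columns lie in $E_k$ and $\dim E_k\le2r-1$. All its entries are $O^*(1)$, and $|\det(I_r+\Delta_1)|\ge(9/10)^r$. Taking determinants gives $\det(B_kZ)=O^*(1/t)$ for every probe.

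Choose $t$ as a constant power of $\Lambda$ large enough that this bound is below $64^{-\binom r2}$. By Lemma 2, $C$ must be satisfiable. ∎

## Appendix E. Proof of Corollary 1

By (3), every network with $F\le c:=\min(1,\lambda/K)/100$ is acceptable.

(a) Use Theorem 1 with $\delta=4^{-r}$. Yes instances have $\inf F\le(1+\lambda)4^{-r}$, while No instances have $\inf F\ge c$. For large $r$, the ratio exceeds $2^r$.

(b) Use Theorem 1 with a constant $\delta\le c/(2+2\lambda)$. Divide $Y$ by a polynomially bounded integer $S\ge\|Y\|$. Scaling the heads by $1/S$ scales $f_{mm}$ and every gap by $S^{-2}$, and (3) still applies.

Take $\epsilon=c/(2S^2)$, so that $1/\epsilon$ is polynomial. On a Yes instance, an $\epsilon$-global solution has $F\le c/S^2$. It therefore rescales to an acceptable network. No such network exists on a No instance. Acceptability of a rational network can be checked exactly in polynomial time, so the algorithm would decide satisfiability.

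(c) Use Theorem 2. For $r<h<2r$ and any $\lambda\ge1$, Yes instances have $\inf F\le2^{-K}$, and $c\ge1/(100K)$. For large $K$, we have $2^{-K}\le1/(200K)$. Repeat the argument in (b) with $S=r(K+1)$ and $\epsilon=1/(200KS^2)$. ∎
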